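# The Stepsize Threshold of Alternating Gradient Descent-Ascent with Negative Momentum Is Θ(|β|^{1/3}(1+β)/L)

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative momentum makes alternating gradient descent-ascent converge on $L$-smooth convex-concave problems. The best available guarantee requires the stepsize $\eta$ and the momentum $\beta$ to lie in the triangle $0<\eta L\le-\beta\le\frac12$. We determine the entire region of convergence up to an absolute constant. For every $\beta\in(-1,0)$, the largest admissible value of $\eta L$ is $\Theta(|\beta|^{1/3}(1+\beta))$, and it is asymptotic to $\sqrt2(1+\beta)$ as $\beta\to-1$. For stepsizes up to this order, the average squared gradient norm decays at the tight rate $1/(|\beta|\eta^2T)$. On strongly-convex-strongly-concave objectives the convergence is linear, with factor $1-\Omega(\eta\mu)$. The upper bounds come from an explicit Lyapunov potential whose decrease uses convexity across two iterations. The cube-root restriction comes from a periodic orbit on a nonquadratic objective, and it disappears for quadratics. All proofs can be checked by hand.

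## 1 Introduction

Consider the minimax problem

$$\min_x\max_y\ f(x,y),\tag{1}$$

where $f$ is smooth and convex-concave. Gradient descent-ascent (GDA) need not solve (1), even for $f(x,y)=xy$. The extragradient method (Korpelevich, 1976) and the optimistic gradient method (Popov, 1980) repair it by predicting the next gradient. Gidel et al. (2019) proposed a different repair, *alternating GDA with negative momentum* (AltGDA-NeMo):

$$\begin{aligned}x_{k+1}&=x_k-\eta\nabla_xf(x_k,y_k)+\beta(x_k-x_{k-1}),\\ y_{k+1}&=y_k+\eta\nabla_yf(x_{k+1},y_k)+\beta(y_k-y_{k-1}).\end{aligned}\tag{2}$$

Here $\eta>0$, $\beta<0$, and $(x_{-1},y_{-1})=(x_0,y_0)$.

Shugart et al. (2026) proved that (2) converges on all $L$-smooth convex-concave problems when $(\eta,\beta)=(\frac1{5L},-\frac12)$. Anonymous (2026) extended this to the triangle $0<\eta L\le-\beta\le\frac12$, with an $O(1/(|\beta|\eta^2T))$ bound on the average squared gradient norm. That rate is tight inside the triangle. It has remained unclear whether the triangle reflects a limitation of the method or of the proof.

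We show that the method converges on a much larger region. The same rate holds whenever

$$-1<\beta<0,\qquad 0<\eta L\le\min\left\{1+\beta,\ |\beta|^{1/3}(1+\beta)^{2/3}\right\}.\tag{3}$$

This region contains the triangle, as well as all stepsizes with $\eta L\le|\beta|^{1/3}(1+\beta)$. At $\beta=-10^{-3}$, for example, it allows a stepsize about one hundred times larger than before. We make three contributions.

- We prove convergence for every $\beta\in(-1,0)$, on a region containing (3). As $\beta\to0$, the tuned convex-concave bound improves from $O(L^2|\beta|^{-3}/T)$ to $O(L^2|\beta|^{-5/3}/T)$. The strongly-convex-strongly-concave complexity improves from $O(|\beta|^{-1}\frac L\mu\log\frac1\epsilon)$ to $O(|\beta|^{-1/3}\frac L\mu\log\frac1\epsilon)$.
- We prove that the method can fail once $\eta L\ge\min\{\sqrt2(1+\beta),12|\beta|^{1/3}\}$. Hence (3) is optimal up to an absolute factor in the stepsize, uniformly in $\beta$. The tuned convex-concave bound is also optimal for this method up to an absolute factor.
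- We identify $\sqrt2(1+\beta)$ as the exact threshold for quadratic objectives, and as the asymptotically exact threshold for general objectives when $\beta\to-1$.

## 2 Related Works

**Alternating updates.** On bilinear games, alternating GDA conserves a perturbed squared distance and therefore stays bounded for small stepsizes (Bailey et al., 2020). For strongly-convex-strongly-concave objectives, Zhang et al. (2022) showed a local advantage over simultaneous updates, and Lee et al. (2024) showed a global one.

**Negative momentum.** Gidel et al. (2019) and Zhang & Yu (2020) analyzed (2) on bilinear games, and Feng et al. (2025) studied continuous-time models of it. The closest works to ours are Shugart et al. (2026) and Anonymous (2026). Both find a one-step Lyapunov inequality by semidefinite programming, and the former also plots a numerically feasible parameter region. Neither shows that the method fails outside its region. We follow Shugart et al. (2026) in applying convexity at grid points $(x_i,y_j)$ that the method never visits. Our term $A_k$ below is the nonlinear version of the potential used by Anonymous (2026, eq. (47)) for bilinear objectives, and Theorem 4.4 adapts their lower bound argument.

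**Lyapunov potentials and cycles.** Potentials with several steps of history appear in automated analyses such as Taylor et al. (2018) and, for constrained bilinear games, Nan et al. (2026). Our proof of nonnegativity borrows the homotopy idea of Megretski & Rantzer (1997). Goujaud et al. (2023) used cycles on the roots of unity to show that the heavy-ball method can fail in minimization, and our counterexample has the same geometry. To build the objective, we combine nonsmooth convex-concave interpolation (Krivchenko et al., 2026) with the saddle envelope (Attouch & Wets, 1983; Grimmer et al., 2020).

## 3 Preliminaries

### 3.1 Notations

The variables $x$ and $y$ range over real Hilbert spaces, and $z=(x,y)$ carries the product norm. We write

$$z_k=(x_k,y_k),\quad w_k=(u_k,v_k)=z_k-z_{k-1},\quad \delta_k=w_{k+1}-w_k,\quad f_{i,j}=f(x_i,y_j).$$

### 3.2 Problem setting

**Assumption 1** (Convex-concavity). For some $\mu\ge0$, all the functions $f(\cdot,y)$ and $-f(x,\cdot)$ are $\mu$-strongly convex. We call $f$ *convex-concave* (C-C), and *$\mu$-strongly-convex-strongly-concave* ($\mu$-SC-SC) if $\mu>0$.

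**Assumption 2** (Smoothness). The function $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz.

**Assumption 3** (Attainability). The function $f$ has a saddle point $z_*$. We put $R=\|z_0-z_*\|$.

## 4 Main Convergence Results

Throughout, $\beta\in(-1,0)$ and $\eta>0$. Our guarantees depend on the *margin*

$$\rho=1-q-\frac{\eta L}{|\beta|}\,\bar q(1-\bar q),\qquad\text{where}\quad q=\frac{(\eta L)^2}{2(1+\beta)^2},\quad\bar q=\min\{q,\tfrac12\}.\tag{4}$$

In the region (3) we have $q\le\frac12$ and $\eta Lq\le|\beta|/2$. Hence $\rho=(1-q)(1-\eta Lq/|\beta|)\ge\frac14$ there.

**Theorem 4.1.** *Let Assumptions 1–3 hold, and let $\rho>0$. Then, for every $T\ge1$,*

$$\frac1T\sum_{k=0}^{T-1}\|\nabla f(z_k)\|^2\le\frac{10}{\rho}\cdot\frac{R^2}{|\beta|\eta^2T}.$$

*The factor $10/\rho$ is at most $40$ in the region (3). In the triangle $0<\eta L\le-\beta\le\frac12$, it can be replaced by $11.62$.*

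Since $11.62<375/32$, this contains Theorem 4.1 of Anonymous (2026).

**Theorem 4.2.** *Let Assumptions 1–3 hold with $\mu>0$, and let $\rho>0$. Then, for every $T\ge1$,*

$$\|z_T-z_*\|^2\le\frac{15}\rho\left(1-\frac{\rho\eta\mu}6\right)^TR^2.$$

The gain in Theorem 4.2 is the parameter range. Inside the triangle, the corresponding bound of Anonymous (2026) has better absolute constants.

The next two theorems limit the stepsize and the rate.

**Theorem 4.3.** *Suppose that $\eta L\ge\min\{\sqrt2(1+\beta),\,12|\beta|^{1/3}\}$. Then there are an $L$-smooth SC-SC function on $\mathbb R^d\times\mathbb R^d$, with $d\le3$, and an initial point such that*

$$\liminf_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\|\nabla f(z_k)\|^2>0.$$

**Theorem 4.4.** *Suppose that $\eta L\le\sqrt2(1+\beta)$, and let $T\ge1$. Then there are an $L$-smooth bilinear function and an initial point with $R>0$ such that*

$$\min_{0\le k<T}\|\nabla f(z_k)\|^2\ge\frac{R^2}{150}\min\left\{L^2,\frac1{|\beta|\eta^2T}\right\}.$$

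Let $H(\beta)$ be the supremum of the values of $\eta L$ for which $\nabla f(z_k)\to0$ for all objectives satisfying Assumptions 1–3 and all initial points. Let $K(\eta L,\beta)$ be the supremum of $\sum_{k\ge0}\|\nabla f(z_k)\|^2/(LR)^2$ over the same instances.

**Corollary 4.5.** *For all $\beta\in(-1,0)$,*

$$|\beta|^{1/3}(1+\beta)\le H(\beta)\le13\,|\beta|^{1/3}(1+\beta),\qquad \inf_{\eta>0}K(\eta L,\beta)=\Theta\!\left(\frac1{|\beta|^{5/3}(1+\beta)^2}\right),$$

*with absolute implied constants. Moreover, $H(\beta)/(1+\beta)\to\sqrt2$ as $\beta\to-1$.*

Quadratic objectives do not exhibit the cube-root restriction.

**Proposition 4.6.** *We have $\nabla f(z_k)\to0$ for all quadratic $f$ satisfying Assumptions 1–3 and all initial points if and only if $\eta L<\sqrt2(1+\beta)$.*

Sections 5–7 develop the tools, and Appendices A and B complete the proofs.

## 5 A Two-Step Lyapunov Approach for Convergence Proofs

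Put $b=-\beta$, $h=\eta L$ and $m=\eta\mu$. Replacing $f$ by $\eta f$, we assume from now on that the stepsize is $1$ and that $f$ is $h$-smooth with strong convexity parameter $m\ge0$. For the upper bounds we also translate so that $z_*=0$ and $f(0)=0$. Then $\|\nabla f(z)\|\le h\|z\|$ and $|f(z)|\le\frac h2\|z\|^2$. In Sections 5 and 6, the initial momentum $w_0$ is arbitrary.

### 5.1 A convex reformulation

The function

$$\varphi_k(x,y)=f(x,y_k)-f(x_{k+1},y)$$

is $h$-smooth and $m$-strongly convex. With $s_k=\nabla\varphi_k(z_k)$, the method (2) reads

$$w_{k+1}+bw_k=-s_k.\tag{5}$$

Define

$$\Phi_k(z)=\varphi_k(z)-\varphi_k(z_k)-\langle s_k,z-z_k\rangle\ge0,\qquad d_k=\Phi_k(0)-\varphi_k(0).$$

Then $\Phi_k(z)=\varphi_k(z)+d_k-\langle s_k,z\rangle$. The saddle property gives $\varphi_k(0)\le0$, so

$$2d_k\ge m\|z_k\|^2.\tag{6}$$

### 5.2 The building blocks

Let

$$\begin{aligned}A_k&=\|z_k\|^2+b\|z_{k-1}\|^2-\tfrac b2\|w_k\|^2-f_{k,k},\\ B_k&=f_{k,k+1}-f_{k+1,k}+\tfrac b2\left(\|w_k\|^2-\|w_{k+1}\|^2\right),\\ C_k&=\tfrac b{1-b}\|\delta_k\|^2-2q\|u_{k+1}\|^2.\end{aligned}$$

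**Lemma 5.1.** *For every $k\ge0$,*

$$A_{k+1}-A_k=\Phi_k(z_{k+1})-2d_k-\tfrac b2\|w_k+w_{k+1}\|^2,\tag{7}$$

$$B_{k+1}-B_k\le\Phi_k(z_{k+1})-\Phi_k(z_{k+2}),\tag{8}$$

$$C_{k+1}-C_k\le4q\|w_{k+1}\|^2-\|\delta_{k+1}\|^2.\tag{9}$$

*Proof.* We have $\Phi_k(z_k)=0$ and $\varphi_k(z_k)+\varphi_k(z_{k+1})=f_{k,k}-f_{k+1,k+1}$. With (5), this gives

$$\Phi_k(z_{k+1})=f_{k,k}-f_{k+1,k+1}+2d_k+\langle w_{k+1}+bw_k,\,z_k+z_{k+1}\rangle.$$

Identity (7) follows by substituting $\langle w_{k+1},z_k+z_{k+1}\rangle=\|z_{k+1}\|^2-\|z_k\|^2$ and

$$\langle w_k,z_k+z_{k+1}\rangle=\|z_k\|^2-\|z_{k-1}\|^2+\tfrac12\left(\|w_k+w_{k+1}\|^2+\|w_k\|^2-\|w_{k+1}\|^2\right).$$

For (8), expand $\Phi_k(z_{k+1})-\Phi_k(z_{k+2})-\Phi_{k+1}(z_k)$. Its function values are

$$(f_{k+1,k}-f_{k+1,k+1})-(f_{k+2,k}-f_{k+1,k+2})-(f_{k,k+1}-f_{k+2,k})+(f_{k+1,k+1}-f_{k+2,k+1}),$$

which simplifies to $(f_{k+1,k+2}-f_{k+2,k+1})-(f_{k,k+1}-f_{k+1,k})$. Its remaining terms are

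$$\langle s_k,w_{k+2}\rangle-\langle s_{k+1},w_{k+1}\rangle=b\|w_{k+1}\|^2-b\langle w_k,w_{k+2}\rangle.$$

The total is $B_{k+1}-B_k+\frac b2\|w_{k+2}-w_k\|^2$. Since $\Phi_{k+1}(z_k)\ge0$, we obtain (8).

For (9), apply smoothness of $f$ to each of the two components of $s_{k+1}-s_k$:

$$\|s_{k+1}-s_k\|^2\le h^2\|w_{k+1}\|^2+h^2\left(\|u_{k+2}\|^2+\|v_{k+1}\|^2\right)=h^2\left(2\|w_{k+1}\|^2+\|u_{k+2}\|^2-\|u_{k+1}\|^2\right).$$

By (5), the left side equals

$$\|\delta_{k+1}+b\delta_k\|^2=(1-b)\|\delta_{k+1}\|^2-b(1-b)\|\delta_k\|^2+b\|\delta_k+\delta_{k+1}\|^2.$$

Drop the last square, divide by $(1-b)^2$, and use $h^2/(1-b)^2=2q$. □

The only term in (7) that can be positive is $\Phi_k(z_{k+1})$. We control it with the help of the following iterate.

**Lemma 5.2.** *For every $\lambda\ge0$,*

$$(1+\lambda)\Phi_k(z_{k+1})-\lambda\Phi_k(z_{k+2})\le\tfrac h2\|w_{k+1}-\lambda w_{k+2}\|^2.$$

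*Proof.* Let $g=\nabla\Phi_k(z_{k+1})$. The function $\Phi_k$ is convex and $h$-smooth, and its value and gradient vanish at $z_k$. The cocoercivity inequality therefore gives

$$\Phi_k(z_{k+1})\le\langle g,w_{k+1}\rangle-\tfrac1{2h}\|g\|^2.$$

Convexity gives $\Phi_k(z_{k+1})-\Phi_k(z_{k+2})\le-\langle g,w_{k+2}\rangle$. Add $\lambda$ times the second inequality to the first, and maximize over $g$. □

Informally, this is where the cube root arises. For small $b$ and $h$, momentum removes about $2b\|w\|^2$ per step in (7). With $\lambda=0$, the error is bounded by $\frac h2\|w\|^2$, which requires $h\lesssim b$. With $\lambda=1$, it is bounded by $\frac h2\|\delta\|^2$. By (9), this is at most about $h^3\|w\|^2$ on average, so $h^3\lesssim b$ suffices.

### 5.3 The descent inequality

Assume $\rho>0$, and set

$$\lambda=1-2\bar q\in[0,1],\qquad\omega=\frac{b+h\lambda}2,\qquad\Delta=b\rho.$$

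Since $q\lambda=\bar q\lambda$, definition (4) gives

$$\tfrac h2(1-\lambda)^2+4q\omega=2bq+2h\bar q(1-\bar q)=2b-2\Delta.\tag{10}$$

Our potential is

$$\mathcal E_k=A_k+\lambda B_k+\omega C_k+D_k,\qquad D_k=\tfrac h2\lambda(1-\lambda)\|w_{k+1}\|^2+\tfrac b2\|\delta_k\|^2-(b-\Delta)\|w_k\|^2.$$

**Proposition 5.3.** *For every $k\ge0$,*

$$\mathcal E_{k+1}\le\mathcal E_k-m\|z_k\|^2-\Delta\left(\|w_k\|^2+\|w_{k+1}\|^2\right).\tag{11}$$

*Proof.* By (6)–(8) and Lemma 5.2, the increment of $A_k+\lambda B_k$ is at most

$$-m\|z_k\|^2+\tfrac h2\|w_{k+1}-\lambda w_{k+2}\|^2-\tfrac b2\|w_k+w_{k+1}\|^2.$$

We use the identities

$$\begin{aligned}\|w_{k+1}-\lambda w_{k+2}\|^2&=(1-\lambda)\|w_{k+1}\|^2-\lambda(1-\lambda)\|w_{k+2}\|^2+\lambda\|\delta_{k+1}\|^2,\\ \|w_k+w_{k+1}\|^2&=2\|w_k\|^2+2\|w_{k+1}\|^2-\|\delta_k\|^2.\end{aligned}$$

They show that the increment of $A_k+\lambda B_k+D_k$ is at most

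$$-m\|z_k\|^2+\left(\tfrac h2(1-\lambda)^2-2b+\Delta\right)\|w_{k+1}\|^2-\Delta\|w_k\|^2+\omega\|\delta_{k+1}\|^2.$$

Add $\omega$ times (9), and apply (10). □

## 6 Nonnegativity of the Potential

The potential contains negative terms, so (11) alone does not give a rate. We deduce its nonnegativity from (11) by deforming the objective.

**Proposition 6.1.** *If $\rho>0$, then $\mathcal E_k\ge0$ for every $k$.*

*Proof.* Let $\epsilon=\min\{h,1-b\}$, and define

$$f^0(x,y)=\tfrac\epsilon2\left(\|x\|^2-\|y\|^2\right),\qquad f^t=(1-t)f^0+tf\quad(0\le t\le1).$$

Each $f^t$ is $h$-smooth, has strong convexity parameter $(1-t)\epsilon$, and has a saddle point at $0$ with value $0$. Let $\mathcal E^t(z,w)$ be the value of $\mathcal E_0$ for the objective $f^t$ and the state $(z_0,w_0)=(z,w)$, with the coefficients of the potential held fixed. Let $I$ be the set of $t\in[0,1]$ such that $\mathcal E^t\ge0$ on all states. We must show that $1\in I$.

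For $t=0$, the method is $z_{k+1}=(1-b-\epsilon)z_k+bz_{k-1}$. The coefficients are nonnegative and sum to less than one. Hence $z_k\to0$ and $\mathcal E_k\to0$, and (11) gives $0\in I$.

For any points $\zeta,\zeta'$,

$$\begin{aligned}\|\nabla f^t(\zeta)-\nabla f^{t'}(\zeta')\|&\le h\|\zeta-\zeta'\|+2h|t-t'|\|\zeta\|,\\ |f^t(\zeta)-f^{t'}(\zeta')|&\le h\max\{\|\zeta\|,\|\zeta'\|\}\|\zeta-\zeta'\|+h|t-t'|\|\zeta\|^2.\end{aligned}$$

Thus $z_1$ has norm $O(\|z\|+\|w\|)$, and it moves by $O(|t-t'|(\|z\|+\|w\|))$ when $t$ is replaced by $t'$. The potential is a fixed quadratic form in $(z_{-1},z_0,z_1)$ plus a fixed combination of $f_{0,0}$, $f_{0,1}$ and $f_{1,0}$. Consequently, for some $c$ depending only on $h$ and $b$,

$$|\mathcal E^t(z,w)-\mathcal E^{t'}(z,w)|\le c|t-t'|\left(\|z\|^2+\|w\|^2\right).\tag{12}$$

In particular, $I$ is closed.

Let $t=\max I$, and suppose that $t<1$. The potential is nonnegative at the next state, so (11) gives $\mathcal E^t(z,w)\ge(1-t)\epsilon\|z\|^2+\Delta\|w\|^2$. By (12), all slightly larger $t'$ then belong to $I$, a contradiction. □

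## 7 Constructing Objectives from Gradient Data

Theorem 4.3 requires a smooth C-C function with prescribed gradients along a cycle. The following sufficient condition provides one.

**Lemma 7.1.** *Let $\ell>0$, and let $(x_i,y_i,g_i,\tilde g_i,F_i)$ be finitely many tuples, with $F_i\in\mathbb R$ and the other entries in $\mathbb R^d$. Suppose that, for all $i,j$,*

$$F_j-F_i+\langle g_i,x_i-x_j\rangle+\langle\tilde g_j,y_i-y_j\rangle\ge\frac{\|g_i-g_j\|^2+\|\tilde g_i-\tilde g_j\|^2}{2\ell}.\tag{13}$$

*Then there is an $\ell$-smooth C-C function $\phi$ with $\nabla\phi(x_i,y_i)=(g_i,\tilde g_i)$ for all $i$.*

*Proof.* Define

$$\hat x_i=x_i-\frac{g_i}\ell,\quad\hat y_i=y_i+\frac{\tilde g_i}\ell,\quad c_i=F_i+\frac{\|\tilde g_i\|^2-\|g_i\|^2}{2\ell},\quad M_{ji}=c_i+\langle g_i,\hat x_j-\hat x_i\rangle.$$

Expanding shows that (13) is equivalent to

$$M_{ji}\le c_j+\langle\tilde g_j,\hat y_i-\hat y_j\rangle.\tag{14}$$

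Let $X$ and $Y$ be the matrices with columns $\hat x_i$ and $\hat y_i$. With $p$ and $r$ ranging over the probability simplex, put

$$\phi(x,y)=\min_p\max_r\left\{p^\top Mr+\tfrac\ell2\|x-Xp\|^2-\tfrac\ell2\|y-Yr\|^2\right\}.$$

For each $z=(x,y)$, choose a saddle point $(p,r)$ of this inner problem, and let $P(z)=(Xp,Yr)$.

The expression in braces is jointly convex in $(x,p)$. Fixing $r$ and using the optimality of $p$ gives

$$\phi(x',y)\ge\phi(x,y)+\ell\langle x-Xp,\,x'-x\rangle\qquad\text{for all }x'.$$

So $\phi(\cdot,y)$ is convex with subgradient $\ell(x-Xp)$. In the same way, $\phi(x,\cdot)$ is concave with supergradient $-\ell(y-Yr)$.

Add the first-order optimality conditions of the inner problems at two points $z$ and $z'$. The terms containing $M$ cancel, leaving

$$\big\langle(z-P(z))-(z'-P(z')),\ P(z)-P(z')\big\rangle\ge0.$$

Hence $z\mapsto z-P(z)$ is $1$-Lipschitz. The subgradient and supergradient above are therefore continuous in $z$. It follows that they are the partial gradients of $\phi$, and that $\phi$ is $\ell$-smooth.

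Finally, take $z=(x_i,y_i)$, and let $p$ and $r$ both be the $i$th vertex of the simplex. The derivative in $p$ toward vertex $j$ is $M_{ji}-c_i-\langle g_i,\hat x_j-\hat x_i\rangle=0$. The derivative in $r$ toward vertex $j$ is $M_{ij}-c_i-\langle\tilde g_i,\hat y_j-\hat y_i\rangle$, which is nonpositive by (14). So $(p,r)$ is an inner saddle point, and $\nabla\phi(x_i,y_i)=(g_i,\tilde g_i)$. □

## 8 Conclusion

AltGDA-NeMo tolerates stepsizes of order $|\beta|^{1/3}(1+\beta)/L$, and no larger order, for every $\beta\in(-1,0)$. The two factors have different causes. The factor $1+\beta$ comes from an oscillation of period two that is already present for quadratics. The factor $|\beta|^{1/3}$ comes from slow rotations that only a nonquadratic objective can sustain. The exact value of $H(\beta)$ at a fixed $\beta$, and its leading constant as $\beta\to0$, remain open.

## A Proofs of the Convergence Upper Bounds

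We keep the normalization of Section 5. If $\rho>0$, then $q<1$. Since $\bar q(1-\bar q)\ge q(1-q)$, we also get $hq<b$, that is, $h^3<2b(1-b)^2\le\frac8{27}$. Furthermore, $\lambda=0$ unless $h<1-b$. These facts and (10) give

$$h<\min\{\tfrac23,\sqrt2(1-b)\},\qquad\Delta\le b,\qquad\omega\le\tfrac12,\qquad2q\omega\le b.\tag{15}$$

**Lemma A.1.** *If $\rho>0$ and $w_0=0$, then $\mathcal E_0\le4R^2$, and for every $k$,*

$$\frac{4\rho}{15}\|z_k\|^2\le\mathcal E_k\le6\|z_k\|^2+\frac{4b}{1-b}\left(\|w_k\|^2+\|w_{k+1}\|^2\right).$$

*Proof.* Write $z=z_k$, $w=w_k$ and $w'=w_{k+1}$. We first estimate $B_k$. By the definition of $\Phi_k$,

$$f_{k,k+1}-f_{k+1,k}=-\langle s_k,w'\rangle-\Phi_k(z_{k+1})+\left(f_{k,k+1}-f_{k,k}+f_{k+1,k}-f_{k+1,k+1}\right).$$

The last bracket has absolute value at most $h\|u_{k+1}\|\|v_{k+1}\|\le\frac h2\|w'\|^2$. Also $0\le\Phi_k(z_{k+1})\le\frac h2\|w'\|^2$. With (5), we obtain

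$$(1-b-h)\|w'\|^2\le B_k-\tfrac b2\|w+w'\|^2\le\left(1-b+\tfrac h2\right)\|w'\|^2.\tag{16}$$

*Lower bound.* By (16), $\lambda B_k\ge0$. By (15),

$$A_k\ge\tfrac23\|z\|^2-\tfrac b2\|w\|^2,\qquad\omega C_k\ge-b\|w'\|^2,\qquad D_k\ge-b\|w\|^2.$$

Propositions 5.3 and 6.1 give $b\rho(\|w\|^2+\|w'\|^2)\le\mathcal E_k$. Therefore

$$\tfrac23\|z\|^2\le\mathcal E_k+\tfrac{3b}2\left(\|w\|^2+\|w'\|^2\right)\le\tfrac5{2\rho}\mathcal E_k.$$

*Upper bounds.* By (16) and $\lambda(2-\lambda)\le1$, we have $\lambda B_k+D_k\le(1+\frac h2)\|w'\|^2+b\|w\|^2$. Hence

$$\mathcal E_k\le\left(1+b+\tfrac h2\right)\|z\|^2+2b\|z\|\|w\|+\tfrac{3b}2\|w\|^2+\left(1+\tfrac h2\right)\|w'\|^2+\tfrac{\omega b}{1-b}\|w'-w\|^2.\tag{17}$$

The $y$-gradient used in (2) differs from $\nabla_yf(z_k)$ by at most $h\|u_{k+1}\|$. Thus

$$\|w'\|^2\le\nu\,(b\|w\|+h\|z\|)^2,\qquad\nu=\left\|\begin{pmatrix}1&0\\h&1\end{pmatrix}\right\|^2=\frac{(h+\sqrt{h^2+4})^2}4\le2.\tag{18}$$

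By (15), $1+b+\frac h2\le2$ and $bh^2/(1-b)\le2b(1-b)\le\frac12$. At $k=0$, (17) and (18) now give $\mathcal E_0\le(2+\frac{32}{27}+\frac12)R^2\le4R^2$.

For general $k$, insert the following bounds into (17):

$$2b\|z\|\|w\|\le\|z\|^2+b\|w\|^2,\qquad\left(1+\tfrac h2\right)\|w'\|^2\le\tfrac{16}3b^2\|w\|^2+\tfrac{64}{27}\|z\|^2.$$

The result is

$$\mathcal E_k\le6\|z\|^2+b\left(\tfrac52+\tfrac{16b}3\right)\|w\|^2+\tfrac b{1-b}\left(\|w\|^2+\|w'\|^2\right).$$

The claim follows because $(1-b)(\frac52+\frac{16b}3)\le3$. □

### A.1 Convex-concave case

*Proof of Theorem 4.1.* Let

$$W=\sum_{k\ge0}\|w_k\|^2,\qquad S=\sum_{k\ge0}\|s_k\|^2,\qquad G=\sum_{k\ge0}\|\nabla f(z_k)\|^2.$$

Summing (11) and using $w_0=0$ and Proposition 6.1, we get $2b\rho W\le\mathcal E_0\le4R^2$.

We have $\|\nabla f(z_k)\|\le\|s_k\|+h\|w_{k+1}\|$. Minkowski's inequality and (5) therefore give

$$\sqrt G\le\sqrt S+h\sqrt W\le(1+b+h)\sqrt W.\tag{19}$$

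By (15), $1+b+h\le2+(1-\frac1{\sqrt2})h<\sqrt5$. Hence $G\le10R^2/(b\rho)$. Undoing the normalization divides this bound by $\eta^2$.

It remains to sharpen the constant in the triangle. Enlarging $L$, we may assume $h=b\le\frac12$. Then $\rho\ge\frac14$, $\nu\le\frac53$, and $\frac{\omega b}{1-b}=b(1-q)\sqrt{2q}\le\frac3{10}$. By (17) and (18),

$$\mathcal E_0\le\left[\tfrac74+\tfrac5{12}\left(\tfrac54+\tfrac3{10}\right)\right]R^2\le2.4R^2,\qquad\text{so}\qquad bW\le4.8R^2.$$

Since $w_k\to0$, we have $\liminf A_k\ge0$. Summing (7) then gives $b\sum_k\|w_k+w_{k+1}\|^2\le2A_0+hW$. By (5), $S=(1-b)^2W+b\sum_k\|w_k+w_{k+1}\|^2$. Therefore

$$bS\le\left[2b\left(1+\tfrac{3b}2\right)+4.8(1-b+b^2)\right]R^2\le5.35R^2.$$

The last step holds because the bracket is convex in $b$ and equals $4.8$ at $b=0$ and $5.35$ at $b=\frac12$. The first inequality in (19) now gives $bG\le(\sqrt{5.35}+\frac12\sqrt{4.8})^2R^2\le11.62R^2$. □

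### A.2 Strongly-convex-strongly-concave case

*Proof of Theorem 4.2.* Since $m\le h<\sqrt2(1-b)$, we have $4m/(1-b)\le6$. The upper bound in Lemma A.1 gives

$$\frac{\rho m}6\mathcal E_k\le m\|z_k\|^2+b\rho\left(\|w_k\|^2+\|w_{k+1}\|^2\right).$$

By (11), $\mathcal E_{k+1}\le(1-\rho m/6)\mathcal E_k$. Combine this with $\|z_T\|^2\le\frac{15}{4\rho}\mathcal E_T$ and $\mathcal E_0\le4R^2$. □

### A.3 Quadratic case

*Proof of Proposition 4.6.* Necessity follows from the quadratic example in Section B.1. For sufficiency, assume $q<1$.

Let $|x|^2$ and $|y|^2$ denote the positive semidefinite quadratic forms of $\nabla^2_{xx}f$ and $-\nabla^2_{yy}f$, and put $|z|^2=|x|^2+|y|^2$. Then $\Phi_k(z)=\frac12|z-z_k|^2$ and $2d_k=|z_k|^2+|x_{k+1}|^2+|y_k|^2$. The parallelogram law gives

$$\Phi_k(z_{k+1})-2d_k=|y_{k+1}|^2-|y_k|^2-\tfrac12|z_k+z_{k+1}|^2.$$

Define $\mathcal E_k$ with the coefficients $\lambda=0$, $\omega=b/2$ and $\Delta=b(1-q)$, and let $\mathcal E'_k=\mathcal E_k-|y_k|^2$. Adding (7), $\frac b2$ times (9), and the increment of $D_k$ yields

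$$\mathcal E'_{k+1}\le\mathcal E'_k-\tfrac m2\|z_k+z_{k+1}\|^2-\Delta\left(\|w_k\|^2+\|w_{k+1}\|^2\right).$$

When $m>0$, this decrease dominates a positive multiple of $\|z_k\|^2+\|w_k\|^2$, because $2z_k=(z_k+z_{k+1})-w_{k+1}$. The objectives $f^t$ in Proposition 6.1 are quadratic, and the extra term $|y_0|^2$ also satisfies an estimate of the form (12). The same proof thus shows that $\mathcal E'_k\ge0$. Hence $W<\infty$, and (19) gives $\nabla f(z_k)\to0$. □

## B On the Convergence Lower Bounds

We again take the stepsize to be $1$ and construct $h$-smooth objectives. Sections B.1 and B.2 together prove Theorem 4.3.

### B.1 Failure when $h\ge\sqrt2(1-b)$

Let $f(x,y)=(1-b)(\frac12x^2+xy-\frac12y^2)$ on $\mathbb R\times\mathbb R$. It is SC-SC and satisfies $\|\nabla f(z)\|=\sqrt2(1-b)\|z\|$, so it is $h$-smooth. The method becomes

$$x_{k+1}=bx_{k-1}-(1-b)y_k,\qquad y_{k+1}=by_{k-1}+(1-b)x_{k+1}.$$

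Substitution shows that $J_k=b(x_k-x_{k-1})+y_k-by_{k-1}$ satisfies $J_{k+1}=-J_k$. Starting from $y_0=1$, we get $|J_k|=1-b$ for all $k$. Thus $\|z_k\|^2+\|z_{k-1}\|^2$ is bounded away from zero, which proves the claim in this case.

### B.2 Failure when $h\ge12b^{1/3}$

Put $a=b^{1/3}$. By Section B.1 we may assume $h<\sqrt2$, so $a\le\frac18$. Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product.

**Step 1: The orbit.** Let $N$ be the largest integer with $2\sin(\pi/N)\ge6a$. Then $N\ge8$. Set

$$\theta=\frac{2\pi}N,\qquad\sigma=2\sin\frac\theta2,\qquad\chi=1-\cos\theta=\frac{\sigma^2}2.$$

Since $N\sin(\pi/N)$ increases with $N$, maximality gives $6a\le\sigma\le\frac98\cdot6a$. Also $\sigma\le1$ and $18a^2\le\chi\le1$.

For $k\in\mathbb Z$, let $x_k=e^{\mathrm ik\theta}$ and $y_k=e^{\mathrm i(k+1/2)\theta}$. Then

$$x_{k+1}-x_k=\mathrm i\sigma y_k,\qquad y_{k+1}-y_k=\mathrm i\sigma x_{k+1}.$$

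This periodic sequence satisfies the recursion in (2) for an objective $f_0$ exactly when

$$\nabla_xf_0(x_k,y_k)=-\mathrm i\sigma(1+be^{-\mathrm i\theta})y_k,\qquad\nabla_yf_0(x_{k+1},y_k)=\mathrm i\sigma(1+be^{-\mathrm i\theta})x_{k+1}.$$

We look for $f_0$ of the form

$$f_0(x,y)=\sigma(1+b\cos\theta)\langle\mathrm ix,y\rangle+\tfrac m2\left(\|x\|^2-\|y\|^2\right)+\phi(x,y),\qquad m=\frac{b\chi}4.$$

With $\xi=m+b\sigma e^{\mathrm i\theta/2}\sin\theta$, the two conditions become

$$\nabla_x\phi(x_k,y_k)=-\xi x_k,\qquad\nabla_y\phi(x_{k+1},y_k)=\xi y_k.\tag{20}$$

**Step 2: Interpolation.** Set

$$\ell=5a,\qquad U=\ell\chi^2,\qquad\epsilon=|\xi|,\qquad\gamma=\frac{\ell\chi}4-\epsilon,\qquad V=\frac{13U}{80}.$$

Since $\sin\theta\le\sigma$, we have $\epsilon\le m+b\sigma^2=\frac94b\chi$. Also $U\ge90b\chi$. Hence

$$\epsilon\le\frac U{40},\qquad\gamma\chi\ge\frac{9U}{40},\qquad\frac{(\gamma+\epsilon)^2}\ell=\frac U{16}.$$

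Apply Lemma 7.1 to the following $2N$ tuples, with $k$ taken modulo $N$.

| Label | Point | $g$ | $\tilde g$ | $F$ |
|---|---|---|---|---|
| $P_k$ | $(x_k,y_k)$ | $-\xi x_k$ | $-\gamma y_k$ | $0$ |
| $Q_k$ | $(x_{k+1},y_k)$ | $\gamma x_{k+1}$ | $\xi y_k$ | $V$ |

Condition (13) is trivial for $i=j$. Three cases remain.

- Let $(i,j)$ be $(P_k,P_l)$ or $(Q_k,Q_l)$ with $k\ne l$, and put $r=1-\cos((k-l)\theta)\ge\chi$. The right side of (13) is $r(\gamma^2+\epsilon^2)/\ell\le rU/16$. The left side is at least $\gamma r-2\epsilon\ge\frac r\chi(\gamma\chi-2\epsilon)\ge\frac{7rU}{40}$.
- Let $(i,j)=(P_k,Q_l)$. The right side is at most $(\gamma+\epsilon)^2/\ell=U/16$. The left side is at least $V-4\epsilon\ge U/16$.
- Let $(i,j)=(Q_k,P_l)$. The right side is again at most $U/16$. The left side equals $-V+\gamma(1-\langle x_{k+1},x_l\rangle)+\gamma(1-\langle y_k,y_l\rangle)$. Since $l$ cannot equal both $k$ and $k+1$, this is at least $\gamma\chi-V\ge U/16$.

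So there is an $\ell$-smooth C-C function $\phi$ satisfying (20). The resulting $f_0$ is $m$-SC-SC and has the required periodic orbit.

**Step 3: Starting from zero momentum.** On the orbit, the initial momenta are $\bar u=x_0-x_{-1}$ and $\bar v=y_0-y_{-1}$, whereas (2) starts at rest. We give each player one extra coordinate, which supplies the missing term in the first step only.

Let $t_0=3/b$, and define

$$\psi_c(\zeta,t)=\tfrac b2t^2+\tfrac b2\max\{0,\ t-t_0+1+\langle c,\zeta\rangle\}^2,$$

$$f\big((x,t),(y,t')\big)=f_0(x,y)+\psi_{\bar u}(x-x_0,t)-\psi_{\bar v}(y-y_0,t').$$

Since $\|\bar u\|=\|\bar v\|=\sigma\le1$, both functions $\psi$ are convex and $3b$-smooth. The objective $f$ is $m$-SC-SC, so it has a saddle point. Its smoothness constant is at most

$$\sigma(1+b)+m+\ell+3b\le11.75a+5b<12a\le h.$$

Start (2) at $((x_0,t_0),(y_0,t_0))$ with zero momentum. In the first step, the added functions contribute $-b\bar u$ and $-b\bar v$ to the updates of $x$ and $y$. The method therefore reaches $(x_1,y_1)$, and both extra coordinates become $t_1=t_0-3-b$.

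Suppose that the method has followed the orbit up to time $k\ge1$, with $t_k\le t_0-3$ and $t_{k-1}\le t_0$. The orbit lies on unit circles, so both maxima vanish and contribute no gradient. The next step thus stays on the orbit, and

$$t_{k+1}=(1-2b)t_k+bt_{k-1}\le(1-b)t_0=t_0-3.$$

By induction, $(x_k,y_k)$ follows the orbit forever. For every $k\ge1$, the gradient norm is at least $\sigma|1+be^{-\mathrm i\theta}|>0$. This completes the proof of Theorem 4.3. □

### B.3 Tightness of the rate

*Proof of Theorem 4.4.* Take $f(x,y)=\sigma xy$ with $\sigma=\frac1{10}\min\{h,(bT)^{-1/2}\}$, and let $z_0=(1,0)$. Put $M=\max_{0\le k\le T}\|z_k\|$.

For $k<T$ we have $\|s_k\|\le\sqrt2\sigma M$. By (5) and induction, $(1-b)\|w_k\|\le\sqrt2\sigma M$ for $k\le T$. Since $h\le\sqrt2(1-b)$, this gives $\|w_k\|\le M/5$. For $k<T$ it also gives

$$\|w_k+w_{k+1}\|=\|(1-b)w_k-s_k\|\le2\sqrt2\sigma M.$$

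Here $\Phi_k\equiv0$, $d_k=0$ and $A_0=1+b$. By (7), for $k\le T$,

$$0\le1+b-A_k\le4bT\sigma^2M^2\le M^2/25.$$

On the other hand,

$$\left|A_k-(1+b)\|z_k\|^2\right|=\left|-2b\langle z_k,w_k\rangle+\tfrac b2\|w_k\|^2-\sigma x_ky_k\right|\le\left(\tfrac{21b}{50}+\tfrac{1-b}{10}\right)M^2.$$

Since $\frac1{25}+\frac{21b}{50}+\frac{1-b}{10}\le\frac{1+b}4$, we conclude that $\big|\|z_k\|^2-1\big|\le M^2/4$ for all $k\le T$. This gives first $M^2\le\frac43$ and then $\|z_k\|^2\ge\frac23$. Therefore

$$\|\nabla f(z_k)\|^2=\sigma^2\|z_k\|^2\ge\frac1{150}\min\left\{h^2,\frac1{bT}\right\}.$$

Dividing by $\eta^2$ undoes the normalization. □

*Proof of Corollary 4.5.* The choice $h=b^{1/3}(1-b)$ lies in the region (3). Theorem 4.1 therefore gives the lower bound on $H$, together with $\inf K\le40\,b^{-5/3}(1-b)^{-2}$.

Theorem 4.3 shows that convergence on all instances requires

$$h<\min\{\sqrt2(1-b),\,12b^{1/3}\}\le13b^{1/3}(1-b).$$

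For the last inequality, use the second term of the minimum when $b\le\frac1{13}$ and the first term otherwise. This gives the upper bound on $H$. For every $h$ below this minimum, Theorem 4.4 with $T\ge1/(bh^2)$ gives $K\ge1/(150bh^2)$. For all other $h$, Theorem 4.3 gives $K=\infty$. The lower bound on $\inf K$ follows.

Finally, fix $c\in(0,\sqrt2)$ and let $h=c(1-b)$. Then $\rho\ge1-\frac{c^2}2-\frac{c(1-b)}{4b}$, which is positive for $b$ close to $1$. Together with $H(\beta)\le\sqrt2(1+\beta)$, this proves the limit. □
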